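\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nbar}{\overline{n}}
\newcommand{\Lbar}{\overline{L}}
\newcommand{\Cop}{\mathrm{Cop}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sm}{\prec_{\mathrm{sm}}}
\newcommand{\co}{\prec_{\mathcal{C}}}
\newcommand{\side}{\prec_{\mathrm{ss}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Two rigidity properties of multivariate measures of concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Taylor's axioms for a multivariate measure of concordance, imposed in all dimensions at once and with no added assumption of smoothness or polynomial degree, and prove the following: (1) Given the other axioms, monotonicity in the supermodular order implies monotonicity in the concordance order. It even implies monotonicity in the weaker order that compares only the probabilities that all components fall on the same side of their thresholds. (2) This last order is exactly the one on which all measures of concordance agree under every common contamination of the two copulas. (3) If, in a single even dimension $k\geq 4$, the measure of a copula is determined by its proper marginals, then in every dimension it is a nondecreasing function of the bivariate marginals. (4) For every other measure of concordance, the values on the $2^{n-1}-1$ even-dimensional marginals of an $n$-copula range over a set with nonempty interior. For these measures the known linear identities account for all polynomial ones, and no smaller set of values determines the rest.
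\end{abstract}

\allowdisplaybreaks

\section{Introduction}

The axiomatic study of concordance begins with Scarsini's treatment of pairs of random variables \cite{Scarsini}. Multivariate versions of the classical coefficients were constructed in \cite{Joe} and \cite{Nelsen}, and axioms for them were given in \cite{Dolati} and \cite{Taylor07}. We use those of Taylor \cite{Taylor07}, in which a measure of concordance is a sequence of functions $\kappa_n$ on the $n$-copulas, with a transition property linking each dimension to the next.

In \cite{Taylor08} and \cite{Taylor16} Taylor drew from these axioms a family of linear identities. Among them are the \'Ubeda identities, by which the measure of an odd-dimensional copula can be computed from its marginals. The proofs of the identities do not use the monotonicity axiom. Our subject is what happens when monotonicity and the transition property are used together. We address two questions.

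What should ``more concordant'' mean? For pairs the usual answers coincide \cite{Tchen}, but in higher dimensions they do not. The supermodular order, which is generated by making two components at a time more dependent, is strictly stronger than the concordance order used in the axioms. This was shown in \cite{Joe} for $n\geq4$ and in \cite{MullerScarsini} for $n=3$, and further orders lie between the two \cite{MeyerStrulovici}. One might therefore expect the class of measures of concordance to depend on the order chosen.

How much of a copula can a measure of concordance see? The average of a bivariate measure over all pairs of components sees only the bivariate marginals \cite{Taylor08}. The multivariate versions of Spearman's rho and Kendall's tau see, in every even dimension, something that no proper marginal records \cite{Taylor16}. One might expect intermediate measures that see interactions of four components, say, but not of six.

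Both expectations are wrong. Assuming the axioms in all dimensions, we prove the following.
\begin{itemize}
\item The supermodular order and the concordance order lead to the same measures of concordance. Every such measure is in fact a nondecreasing function of $C+\overline C$, where $\overline C$ is the survival function of the copula $C$ (Theorem \ref{order}).

\item Comparison of $C+\overline C$ is exactly the comparison on which all measures of concordance agree, if agreement is required to survive mixing both copulas with the same third distribution (Theorem \ref{exact}).

\item An identity of \'Ubeda type in one even dimension $k\geq4$, linear or not, forces the measure to depend only on bivariate marginals in every dimension (Theorem \ref{dichotomy}).

\item If a measure does not depend only on bivariate marginals, its values on the even-dimensional marginals of an $n$-copula can be varied independently (Theorem \ref{interior}). Exactly $2^{n-1}-1$ values are then needed to determine those of all marginals and their reflections. For these measures this answers the first part of Question 4 of \cite{Taylor08}.
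\end{itemize}
The first and third results fail if the axioms are imposed only up to some finite dimension.

The closest earlier results concern particular measures. The function $C+\overline C$ appears in the constructions of \cite{Dolati}, \cite{Nelsen}, and \cite{Taylor07}, and for Spearman's rho and Kendall's tau its role can be read from the formulas. For Kendall's tau, Theorem \ref{interior} follows from the exact description of the attainable values by McNeil, Ne\v{s}lehov\'a, and Smith \cite{MNS}. Bivariate measures of degree one were characterized by Edwards and Taylor \cite{EdwardsTaylor}, and those of degree two by Koike and Tsunekawa \cite{KoikeTsunekawa}.

Here no formula for the measure is given, and it need not be differentiable. We smooth it in all dimensions simultaneously and then regard its derivatives, at random vectors with repeated components, as moments. The moment problem is solved by the classical argument for L\'evy--Khintchine formulas on semigroups \cite[Chapter 4]{BCR}. Section 2 sets up the notation, Section 3 computes the derivative, and Section 4 proves the theorems and ends with some questions.

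\section{Orders, axioms, and arrays}

\subsection{Three orders}

Let $I=[0,1]$ and $\nbar=\{1,\dots,n\}$. Inequalities between vectors are read componentwise. If $U$ has distribution function $C\in\Cop(n)$, we put $\overline C(u)=P(U>u)$. The copulas $M$ and $\Pi$ are those of equal and of independent components.

For $T\subseteq\nbar$, the marginal $C^T$ is the copula of $(U_i)_{i\in T}$. It is \emph{proper} if $T\neq\nbar$. (The subscripts of \cite{Taylor08} list the deleted components instead.) For $\eps\in\{-1,1\}^n$, we write $\eps C$ for the copula of $(\eps_1U_1,\dots,\eps_nU_n)$, and $\sigma_iC$ when only the $i$th sign is negative. A set is called even or odd according to its cardinality.

A function $f$ is supermodular if $f(u\vee v)+f(u\wedge v)\geq f(u)+f(v)$ for all $u,v$. For $A,B\in\Cop(n)$ we write
\begin{align*}
A\sm B &\quad\text{if } \textstyle\int f\,dA\leq\int f\,dB \text{ for all bounded Borel supermodular } f,\\
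A\co B &\quad\text{if } A\leq B \text{ and } \overline A\leq\overline B,\\
A\side B &\quad\text{if } A+\overline A\leq B+\overline B .
\end{align*}
These are the \emph{supermodular}, \emph{concordance}, and \emph{same-side} orders. Indicators of upper and lower orthants are supermodular, so each relation implies the next. For odd $n$ the last is only a preorder.

\subsection{The axioms}

Following \cite{Taylor07}, a \emph{measure of concordance} $\kappa$ consists of maps $\kappa_n:\Cop(n)\to\R$ and real numbers $r_n$, for all $n\geq2$, with these properties:
\begin{enumerate}[\bfseries {A}1.]
\item $\kappa_n(M)=1$ and $\kappa_n(\Pi)=0$.
\item $A\co B$ implies $\kappa_n(A)\leq\kappa_n(B)$.
\item $\kappa_n$ is continuous for uniform convergence.
\item $\kappa_n$ is invariant under permutations of the components.
\item $\kappa_n(\sigma_1\cdots\sigma_nC)=\kappa_n(C)$.
\item $\sum_\eps\kappa_n(\eps C)=0$.
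\item $\kappa_{n+1}(C)+\kappa_{n+1}(\sigma_1C)=r_n\kappa_n(C^{\{2,\dots,n+1\}})$ for $C\in\Cop(n+1)$.
\end{enumerate}
We call $\kappa$ \emph{admissible} if it satisfies A1 and A3--A7 and if $A\sm B$ implies $\kappa_n(A)\leq\kappa_n(B)$. Every measure of concordance is admissible. Until the end of Section 3, $\kappa$ is assumed only to be admissible. We omit the dimension subscript when the argument determines it.

\subsection{Arrays and transfers}

Fix an integer $L\geq2$. An \emph{$n$-array} is a signed measure on the finite set $\Lbar^{\,n}$. Let $\cP_n$ be the simplex of probability arrays. An array is \emph{positive} if all its entries are strictly positive, and \emph{balanced} if all its one-dimensional marginals are zero.

Given $p\in\cP_n$, let $J$ have law $p$, let $V$ be independent of $J$ and uniform on $I^n$, and let $C_p$ be the copula of $(J-V)/L$. This vector has continuous marginals. Since copulas are Lipschitz, the map $p\mapsto C_p$ is continuous. It commutes with taking marginals, with permutations, and with reflections, which act on $\Lbar$ by $a\mapsto L+1-a$. We use the notation $p^T$ and $\eps p$ accordingly, and write $\kappa_n(p)$ for $\kappa_n(C_p)$.

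Conversely, the masses that a copula $A$ gives to the $L^n$ cells of the regular grid form an array $p$, the \emph{discretization} of $A$. The copulas $C_p$ and $A$ agree at the grid points, so $C_p\to A$ uniformly as $L\to\infty$.

Let $\delta_a$ be the unit mass at $a$, and put $\partial_b=\delta_{b+1}-\delta_b$ for $1\leq b<L$. A \emph{transfer} is a tensor product of $n$ one-dimensional arrays, two of the form $\partial_b$ and the others of the form $\delta_a$. For an $n$-array $h$, a set $S\subseteq\nbar$, and $b\in\{1,\dots,L-1\}^S$, put
\[
\widehat h_S(b)=h\{a: a_i>b_i\text{ for all }i\in S\}.
\]
Substituting $\delta_a=\delta_1+\sum_{b<a}\partial_b$ in each coordinate gives
\begin{equation}\label{expand}
h=\sum_{S\subseteq\nbar}\sum_b\widehat h_S(b)\,\bigotimes_{i=1}^n w_i,
\qquad
w_i=\begin{cases}\partial_{b_i}&\text{if } i\in S,\\ \delta_1&\text{if } i\notin S.\end{cases}
\end{equation}
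If $h$ is balanced, only sets with $|S|\geq2$ contribute, so $h$ is a linear combination of transfers. If all proper marginals of $h$ vanish, only $S=\nbar$ contributes.

\begin{lemma}\label{transfer}
\begin{enumerate}[\upshape (1)]
\item If $p,p'\in\cP_n$ and $p'-p$ is a nonnegative multiple of a transfer, then $\kappa_n(p)\leq\kappa_n(p')$.
\item All the constants $r_n$ are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The vectors $(J-V)/L$ belonging to $p$ and $p'$ have the same marginal distribution functions $F_i$. If $f$ is supermodular, so is
\[
a\mapsto\E f\bigl(F_1((a_1-V_1)/L),\dots,F_n((a_n-V_n)/L)\bigr),
\]
and its integral against a transfer is nonnegative. Hence $C_p\sm C_{p'}$.

(2) Suppose $n\geq3$ and $r_{n-1}\leq0$. Take $p,p'$ as in (1), and choose a coordinate $l$ in which the transfer has a factor $\delta_a$. When $p$ is replaced by $p'$, none of $\kappa_n(p)$, $\kappa_n(\sigma_lp)$, and $\kappa_{n-1}(p^{\nbar-\{l\}})$ decreases. By A4 and A7 the sum of the first two is $r_{n-1}$ times the third. Thus $\kappa_n(p')=\kappa_n(p)$.

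Since transfers span the balanced arrays, $\kappa_n$ is locally constant, hence constant, on the convex set of positive probability arrays with uniform one-dimensional marginals. The constant is $\kappa_n(\Pi)=0$. As $L$ varies, the copulas of these arrays are dense in $\Cop(n)$. So $\kappa_n(M)=0$, contrary to A1.
\end{proof}

\subsection{The $K_n$ and $\phi_n$ notation}

Define positive constants by $z_2=1$ and $z_{n+1}=2z_n/r_n$. Put $K_n=z_n\kappa_n$ for $n\geq2$, and $K_0=K_1=0$. Then
\begin{equation}\label{average}
\tfrac12\bigl(K_n(C)+K_n(\sigma_iC)\bigr)=K_{n-1}(C^{\nbar-\{i\}}).
\end{equation}
This comes from A4 and A7 when $n\geq3$, and from A5 and A6 when $n=2$. It is trivial when $n=1$. Next define
\[
\phi_n(C)=2^{-n}\sum_\eps\eps_1\cdots\eps_nK_n(\eps C).
\]
The function $\phi_n$ is continuous and permutation invariant. It vanishes for $n=0$ and, by A5, for odd $n$.

\begin{proposition}\label{fourier}
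For every $C\in\Cop(n)$ and every sign vector $\eps$,
\begin{equation}\label{Kphi}
K_n(\eps C)=\sum_{T\subseteq\nbar}\Bigl(\prod_{i\in T}\eps_i\Bigr)\phi(C^T).
\end{equation}
\end{proposition}

\begin{proof}
The Fourier coefficient at $T$ of the function $\eps\mapsto K_n(\eps C)$ is the average of $(\prod_{i\in T}\eps_i)K_n(\eps C)$ over all $\eps$. Average first over the signs outside $T$, using \eqref{average}. What remains is $\phi(C^T)$.
\end{proof}

\section{The derivative of a measure of concordance}

\subsection{Smoothing in all dimensions at once}

We need a smoothing that respects \eqref{Kphi}. For this we mix each array with a random array whose law is consistent under taking marginals. Dirichlet distributions have this consistency \cite{Ferguson}, but a single consistent family has smooth densities in only finitely many dimensions. We therefore add up infinitely many families.

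For each $k$, let $R_{k,1},R_{k,2},\dots$ be independent random elements of $\cP_k$, where $R_{k,j}$ has the Dirichlet distribution with all $L^k$ parameters equal to $j/L^k$. Put $R_k=\sum_{j\geq1}2^{-j}R_{k,j}$. For $0<\eta<1$ and $p\in\cP_k$, define
\[
K_k^\eta(p)=\E K_k\bigl((1-\eta)p+\eta R_k\bigr),\qquad
\phi_k^\eta(p)=\E\phi_k\bigl((1-\eta)p+\eta R_k\bigr).
\]

\begin{proposition}\label{smooth}
\begin{enumerate}[\upshape (1)]
\item $K_k^\eta\to K_k$ and $\phi_k^\eta\to\phi_k$ uniformly on $\cP_k$ as $\eta\to0$.
\item The smoothed functions are permutation invariant and satisfy \eqref{Kphi} for arrays. The function $\phi_k^\eta$ vanishes when $k$ is odd or zero, and $K_k^\eta$ does not decrease when a nonnegative multiple of a transfer is added.
\item Each of $K_k^\eta$ and $\phi_k^\eta$ extends to a continuously differentiable function on the hyperplane of $k$-arrays of total mass one.
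\end{enumerate}
\end{proposition}

\begin{proof}
(1) The functions $K_k$ and $\phi_k$ are uniformly continuous on $\cP_k$.

(2) The law of $R_k$ is invariant under permutations and reflections. When entries of a Dirichlet vector are summed in groups, the result is a Dirichlet vector whose parameters are the corresponding sums. Thus the marginal $R_k^T$ has the law of $R_{|T|}$. Now take expectations in Proposition \ref{fourier} and Lemma \ref{transfer}(1).

(3) Let $k\geq1$, and choose $j$ with $\alpha=j/L^k>2$. On the hyperplane, $R_{k,j}$ has a density proportional to $\prod_a\max(r(a),0)^{\alpha-1}$, which is continuously differentiable and compactly supported. Hence $R_k$ also has such a density. Extend $K_k$ and $\phi_k$ to bounded continuous functions on the hyperplane. Up to an affine change of variable, the smoothed functions are convolutions with this density.
\end{proof}

We write $Df(p)[h]$ for the derivative of $f$ at $p$ in the direction of an array $h$ of total mass zero. By (3), identities and weak inequalities for these derivatives extend from the positive arrays to all of $\cP_k$. We use this at arrays with repeated components, which lie on the boundary.

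\subsection{The functional $\cL_p$}

Fix $\eta$, $n\geq2$, and $p\in\cP_n$, and let $J$ have law $p$. For a sequence $\mathbf i=(i_1,\dots,i_k)$ in $\nbar$, of any length and with repetitions allowed, let $p^{\mathbf i}\in\cP_k$ be the law of $(J_{i_1},\dots,J_{i_k})$.

Introduce $nL$ commuting variables $x_{i,a}$, where $i\in\nbar$ and $a\in\Lbar$. Define a linear functional on the polynomials in these variables by $\cL_p(1)=0$ and
\[
\cL_p(x_{i_1,a_1}\cdots x_{i_k,a_k})
=D\phi_k^\eta(p^{\mathbf i})\bigl[\delta_{(a_1,\dots,a_k)}-p^{\mathbf i}\bigr].
\]
Permutation invariance makes this independent of the order of the factors. The functional vanishes on monomials of odd degree. Differentiating \eqref{Kphi}, we obtain
\begin{equation}\label{influence}
\cL_p\Bigl(\prod_{s=1}^k(1+\eps_sx_{i_s,a_s})\Bigr)
=D(K_k^\eta\circ\eps)(p^{\mathbf i})\bigl[\delta_{(a_1,\dots,a_k)}-p^{\mathbf i}\bigr].
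\end{equation}

We call the linear polynomials $d_{i,b}=x_{i,b+1}-x_{i,b}$, where $1\leq b<L$, \emph{increments}. By linearity,
\begin{equation}\label{box}
\cL_p(d_{i_1,b_1}\cdots d_{i_k,b_k})
=D\phi_k^\eta(p^{\mathbf i})[\partial_{b_1}\otimes\cdots\otimes\partial_{b_k}].
\end{equation}
Let $W$ be the sum of the squares of all the increments. Let $Q=[-1,1]^{nL}$, and let $Q^+$ be the set of points of $Q$ at which all increments are nonnegative and $W>0$.

\begin{proposition}\label{moment}
There are a positive measure $\Lambda_p$ on $\{x\in Q:W>0\}$, with $\int W\,d\Lambda_p<\infty$, and finite positive measures $\nu_{d,d'}$ on $\{x\in Q:W=0\}$, such that the following hold:
\begin{enumerate}[\upshape (1)]
\item For all increments $d,d'$, equal or not, and every polynomial $q$,
\[
\cL_p(dd'q)=\int dd'q\;\Lambda_p(dx)+\int q\;\nu_{d,d'}(dx).
\]
\item $\Lambda_p$ is invariant under $x\mapsto-x$ and is carried by $Q^+\cup(-Q^+)$.
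\item If $k\geq2$ is even and $g$ is a product of $k$ increments, then $g\geq0$ almost everywhere for $\Lambda_p$, and $\cL_p(g)\geq\int g\,d\Lambda_p$. Equality holds if $k\geq4$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Put $\eps_1=\eps_2=1$ in \eqref{influence}, and take first differences in both $a_1$ and $a_2$. The right side becomes the derivative of $K_k^\eta\circ\eps$ along a transfer in the first two coordinates. Reflecting the other coordinates turns such a transfer into a transfer, so this derivative is nonnegative. Thus
\[
\cL_p(dd'q)\geq0
\]
whenever $q$ is a product of factors $1\pm x_{i,a}$. There may be any number of factors, with repetitions, because the axioms hold in every dimension.

The multidimensional Hausdorff moment theorem \cite{HS} says that a linear functional on polynomials which is nonnegative on all such products is integration against a finite positive measure on $Q$. So there are finite positive measures $N_{d,d'}$ with $\cL_p(dd'q)=\int q\,N_{d,d'}(dx)$ for every polynomial $q$.

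For any increment $e$, the signed measures $e^2N_{d,d'}$ and $dd'N_{e,e}$ both integrate $q$ to $\cL_p(dd'e^2q)$. They are therefore equal. Summing over $e$ gives
\[
W\,N_{d,d'}=dd'\,N,\qquad\text{where } N=\sum_eN_{e,e}.
\]
Let $\Lambda_p=W^{-1}N$ on $\{W>0\}$. Then $N_{d,d'}=dd'\Lambda_p$ on this set, and we take $\nu_{d,d'}$ to be the restriction of $N_{d,d'}$ to $\{W=0\}$.

(2) The moments of $N$ of odd degree vanish, so $N$ and $\Lambda_p$ are symmetric. Since each $dd'\Lambda_p$ is a positive measure, almost every $x$ satisfies $d(x)d'(x)\geq0$ for all pairs of increments. At such a point all nonzero increments have the same sign.

(3) The sign of $g$ follows from (2). Write $g=dd'q$ and apply (1). If $k=2$, then $q=1$. If $k\geq4$, then $q$ vanishes on $\{W=0\}$.
\end{proof}

\subsection{A formula for the derivative}

A point $x\in Q^+$ determines independent random thresholds $\xi_1,\dots,\xi_n$ with values in $\{0,\dots,L\}$ by
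\[
P(\xi_i<a)=\tfrac12(1+x_{i,a}),\qquad a\in\Lbar.
\]
We write $\E_x$ for expectation over $\xi=(\xi_1,\dots,\xi_n)$.

\begin{proposition}\label{derivative}
There are numbers $m_S(b)\geq0$, depending on $p$ and $\eta$, such that for every balanced $n$-array $h$,
\begin{equation}\label{formula}
DK_n^\eta(p)[h]=\sum_{|S|=2}\sum_bm_S(b)\,\widehat h_S(b)
+2^n\!\int_{Q^+}\!\E_x\bigl[h\{a>\xi\}+h\{a\leq\xi\}\bigr]\Lambda_p(dx).
\end{equation}
\end{proposition}

\begin{proof}
Since $h=\sum_ah(a)(\delta_a-p)$, equation \eqref{influence} shows that the left side is $\cL_p(P_h)$, where
\[
P_h(x)=\sum_ah(a)\prod_{i=1}^n(1+x_{i,a_i}).
\]
By \eqref{expand},
\[
P_h(x)=\sum_{|S|\geq2}\sum_b\widehat h_S(b)\prod_{i\in S}d_{i,b_i}\prod_{i\notin S}(1+x_{i,1}).
\]
Proposition \ref{moment}(1) applies to every term. The integrals against $\Lambda_p$ converge absolutely and add up to $\int P_h\,d\Lambda_p$. The integral over $\{W=0\}$ vanishes when $|S|\geq3$. When $|S|=2$, with corresponding increments $d,d'$, it equals $m_S(b)\widehat h_S(b)$, where
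\[
m_S(b)=\int\prod_{i\notin S}(1+x_{i,1})\,\nu_{d,d'}(dx)\geq0 .
\]
By Proposition \ref{moment}(2), $\int P_h\,d\Lambda_p$ is the integral of $P_h(x)+P_h(-x)$ over $Q^+$. Finally, for $x\in Q^+$ the independence of the thresholds gives $P_h(x)=2^n\E_xh\{a>\xi\}$ and $P_h(-x)=2^n\E_xh\{a\leq\xi\}$.
\end{proof}

\section{Rigidity of a measure of concordance}

\subsection{Previous results}

Three results of \cite{Taylor08} form the background for this section. First, averaging a bivariate measure of concordance over all pairs of components gives a multivariate one. Second, the reflection-reduction formula expresses each $\kappa(\eps C^T)$ linearly through the values of $\kappa$ on unreflected marginals of $C$. Third, the \'Ubeda identities express the values on odd-dimensional marginals linearly through those on even-dimensional ones. The last two facts are also visible in \eqref{Kphi}.

\subsection{Equivalence of the monotonicity axioms}

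\begin{theorem}\label{order}
Suppose that $\kappa$ satisfies {\upshape A1} and {\upshape A3--A7} in all dimensions. Then the following are equivalent:
\begin{enumerate}[\upshape (1)]
\item Every $\kappa_n$ is nondecreasing for the supermodular order.
\item Every $\kappa_n$ is nondecreasing for the concordance order.
\item Every $\kappa_n$ is nondecreasing for the same-side order.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (3)$\Rightarrow$(2)$\Rightarrow$(1) follow from those between the orders. Assume (1), so that $\kappa$ is admissible, and let $A\side B$. Let $p,p'$ be the discretizations of $A,B$, and put $h=p'-p$. This array is balanced, and for $t\in\{0,\dots,L\}^n$,
\begin{equation}\label{grid}
h\{a>t\}+h\{a\leq t\}=(B+\overline B-A-\overline A)(t/L)\geq0 .
\end{equation}
We also have $\widehat h_S(b)\geq0$ when $|S|=2$. If $n\geq3$, this is \eqref{grid} with $t=b$ on $S$ and $t=0$ elsewhere. If $n=2$, the two terms on the left of \eqref{grid} are equal because $h$ is balanced.

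By \eqref{formula}, the derivative of $K_n^\eta$ in the direction $h$ is nonnegative at every point of the segment from $p$ to $p'$. Hence $K_n^\eta(p)\leq K_n^\eta(p')$. Letting $\eta\to0$ and then $L\to\infty$, we obtain $K_n(A)\leq K_n(B)$.
\end{proof}

The implication (2)$\Rightarrow$(3) gives inequalities between copulas that A2 does not compare.

\begin{example}
Write $y_i=2u_i-1$ and $v_i=1-u_i$. Let $B$ be the $4$-copula with density $1+\frac15y_1y_2(1-4y_3y_4)$. Then
\begin{align*}
B-\Pi&=\tfrac15\,u_1v_1u_2v_2\;u_3u_4(1-4v_3v_4),\\
\overline B-\overline\Pi&=\tfrac15\,u_1v_1u_2v_2\;v_3v_4(1-4u_3u_4).
\end{align*}
Both differences change sign. But with $s=(u_3v_3u_4v_4)^{1/2}\leq\frac14$ we have
\[
u_3u_4+v_3v_4-8s^2\geq2s-8s^2\geq0,
\]
so their sum is nonnegative. Thus $\kappa_4(B)\geq0$ for every measure of concordance.
\end{example}

\subsection{The order on which all measures agree}

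If $H$ is a distribution function with continuous marginals, let $\kappa_n(H)$ denote the measure of its copula. Let $\tau$ be the multivariate Kendall's tau of \cite{Nelsen}, which is a measure of concordance by \cite{Taylor07}. The number $\tau_n(H)$ is an increasing affine function of $P(X<X')$, where $X$ and $X'$ are independent with distribution function $H$.

\begin{theorem}\label{exact}
For $A,B\in\Cop(n)$, the following are equivalent:
\begin{enumerate}[\upshape (1)]
\item $A\side B$.
\item For every measure of concordance $\kappa$, every distribution function $H$ on $I^n$ with continuous marginals, and every $\theta\in(0,1]$,
\[
\kappa_n\bigl((1-\theta)H+\theta A\bigr)\leq\kappa_n\bigl((1-\theta)H+\theta B\bigr).
\]
\item The inequalities in {\upshape (2)} hold for $\kappa=\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). The two mixtures have the same continuous marginals, and their same-side probabilities are ordered at every threshold. Their copulas are therefore in the same-side order, and (2) follows from Theorem \ref{order}. Clearly (2) implies (3).

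Assume (3). For the mixture with $A$, the probability $P(X<X')$ equals
\[
(1-\theta)^2\int H\,dH+\theta(1-\theta)\int(A+\overline A)\,dH+\theta^2\int A\,dA .
\]
Subtract this from the corresponding expression for $B$, divide by $\theta$, and let $\theta\to0$. We find that $\int(B+\overline B-A-\overline A)\,dH\geq0$. The integrand is continuous, so taking $H$ uniform on small cubes gives (1).
\end{proof}

\subsection{\'Ubeda identities in even dimensions}

We say that a collection of marginals \emph{determines} $\kappa_n$ if $\kappa_n(A)=\kappa_n(B)$ whenever $A$ and $B$ share those marginals. The dependence may be of any form, and it may involve the marginal copulas themselves and not just their measures of concordance. We call $\kappa$ \emph{pairwise} if the bivariate marginals determine $\kappa_n$ for every $n$.

For odd $k$, the proper marginals always determine $\kappa_k$. For even $k$ we have the following.

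\begin{theorem}\label{dichotomy}
For a measure of concordance $\kappa$, the following are equivalent:
\begin{enumerate}[\upshape (1)]
\item For some even $k\geq4$, the proper marginals determine $\kappa_k$.
\item $\kappa$ is pairwise.
\item For every $n$, if $A,B\in\Cop(n)$ and $A^S\leq B^S$ for all two-element sets $S$, then $\kappa_n(A)\leq\kappa_n(B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is immediate that (3)$\Rightarrow$(2)$\Rightarrow$(1). Assume (1). By \eqref{Kphi}, the proper marginals also determine $\phi_k$. Two arrays with the same proper marginals still share them after both are mixed with $R_k$, so the proper marginals determine $\phi_k^\eta$. The array $\partial_b\otimes\cdots\otimes\partial_b$ has zero proper marginals. The derivative of $\phi_k^\eta$ in this direction therefore vanishes at positive arrays, and hence on all of $\cP_k$.

Now take any $n$, any $p\in\cP_n$, and any increment $d=d_{i,b}$. Apply \eqref{box} with $\mathbf i=(i,\dots,i)$, and then Proposition \ref{moment}(3):
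\[
0=\cL_p(d^k)=\int d^k\,\Lambda_p(dx).
\]
Since $k$ is even, every increment vanishes $\Lambda_p$-almost everywhere. But $\Lambda_p$ is carried by $\{W>0\}$, so $\Lambda_p=0$. Only the first sum in \eqref{formula} remains.

Let $A,B$ be as in (3), with discretizations $p,p'$, and put $h=p'-p$. For $|S|=2$ we have $\widehat h_S(b)=(B^S-A^S)(b/L)\geq0$. Thus $K_n^\eta$ is nondecreasing on the segment from $p$ to $p'$. Let $\eta\to0$ and then $L\to\infty$.
\end{proof}

We can now list all the collections of marginals that determine a measure of concordance.

\begin{corollary}\label{families}
Let $\kappa$ be a measure of concordance, let $n\geq2$, and let $\mathcal H$ be a family of subsets of $\nbar$. Say that a set is covered if it is contained in a member of $\mathcal H$.
\begin{enumerate}[\upshape (1)]
\item If $\kappa$ is pairwise, the marginals $C^S$, $S\in\mathcal H$, determine $\kappa_n$ if and only if every two-element subset of $\nbar$ is covered.
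\item Otherwise, they determine $\kappa_n$ if and only if every nonempty even subset of $\nbar$ is covered.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from the definition in (1) and from \eqref{Kphi} in (2). Suppose that a set $T$ of the relevant kind is not covered. There are $|T|$-copulas $A,B$ with the same proper marginals and $K(A)\neq K(B)$. For $|T|=2$ take $M$ and $\Pi$, and for $|T|\geq4$ use Theorem \ref{dichotomy}.

Place these copulas on the coordinates in $T$, and adjoin independent uniform components on the other coordinates. The resulting $n$-copulas share all marginals in $\mathcal H$. By \eqref{average}, their values under $K_n$ are $K(A)$ and $K(B)$.
\end{proof}

\begin{example}
Pairwise measures need not be averages over pairs. Given $U$ with distribution function $C$, let $Z$ be a centered Gaussian vector with the same covariance matrix as $U$, and put
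\[
\kappa_n(C)=\frac{2^nP(Z>0)-1}{2^{n-1}-1}.
\]
By Slepian's inequality \cite{Slepian}, the orthant probability does not decrease when the correlations increase, which gives A2. The other axioms follow directly from the definition, with $r_n=2(2^{n-1}-1)/(2^n-1)$. These are also the constants of Kendall's tau, which is not pairwise \cite{Taylor16}. So the two cases of Corollary \ref{families} cannot be told apart by the sequence $\{r_n\}$.
\end{example}

\subsection{Completeness of the known identities}

Let $\mathcal E_n$ be the family of the $2^{n-1}-1$ nonempty even subsets of $\nbar$.

\begin{theorem}\label{interior}
Let $\kappa$ be a measure of concordance that is not pairwise. Then for every $n\geq2$, the set
\[
\bigl\{(\kappa(C^T))_{T\in\mathcal E_n}: C\in\Cop(n)\bigr\}
\]
has nonempty interior in $\R^{\mathcal E_n}$.
\end{theorem}

\begin{proof}
The set for a smaller dimension contains a coordinate projection of the set for a larger one, so we may assume that $n$ is even and at least $4$. By \eqref{Kphi}, the vectors $(\kappa(C^T))_{T\in\mathcal E_n}$ and $(\phi(C^T))_{T\in\mathcal E_n}$ are related by an invertible triangular linear map. We prove the assertion for the second vector.

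\medskip
\textbf{Step 1.} By Theorem \ref{dichotomy} there are two $n$-copulas with the same proper marginals and different values of $\phi_n$. Discretize them with $L$ large, and mix each with the same small multiple of the uniform array. We obtain two positive probability arrays with the same proper marginals and different values of $\phi_n$. Keep this $L$ fixed.

List the nonempty subsets of $\nbar$ as $S_1,\dots,S_m$ in order of nondecreasing size, so that $S_m=\nbar$. By \eqref{expand}, the vectors $y_j=\widehat p_{S_j}$ together form affine coordinates on the arrays $p$ of total mass one. The coordinates of the marginal $p^T$ are the $y_l$ with $S_l\subseteq T$. In particular,
\[
\psi_j=\phi(p^{S_j})
\]
is a continuous function of $y_1,\dots,y_j$ alone.

Our two arrays differ only in $y_m$, where they have values $y_m'$ and $y_m''$, say. By continuity there are a nonempty open set $O_{m-1}$ of points $(y_1,\dots,y_{m-1})$ and a nonempty open interval $I_m$ with the following property. Completing any point of $O_{m-1}$ by $y_m'$ or by $y_m''$ gives a positive array, and $I_m$ lies between the two resulting values of $\psi_m$. Every value in $I_m$ is then taken on the segment joining the two completions.

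\medskip
\textbf{Step 2.} Let $j<m$, and suppose that $S=S_j$ is even. Let $O\times B$ be a nonempty open subset of the projection of $O_{m-1}$ to $(y_1,\dots,y_j)$, where $B$ is a ball in the variable $y_j$. We claim that $\psi_j$ is not independent of $y_j$ on $O\times B$.

Suppose that it is. Choose a point of $O_{m-1}$ above $O\times B$, and let $p,p'$ be its two completions. In a neighborhood of $p^S$, the function $\phi_{|S|}$ is unchanged by adding multiples of the arrays $\bigotimes_{i\in S}\partial_{b_i}$, since these alter only $y_j$. Mixing with $R_{|S|}$ moves an array by at most $2\eta$ in $\ell^1$ norm. For all small $\eta$, the function $\phi^\eta_{|S|}$ therefore has the same property in a smaller neighborhood.

Every array $q$ on the segment from $p$ to $p'$ has $q^S=p^S$. Hence \eqref{box} gives
\[
\cL_q\Bigl(\prod_{i\in S}d_{i,b_i}\Bigr)=0\qquad\text{for all } b .
\]
By Proposition \ref{moment}(3), each of these products vanishes $\Lambda_q$-almost everywhere. So does each product $\prod_{i=1}^nd_{i,b_i}$. As $n$ is even and at least $4$, the equality case of the same proposition gives
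\[
D\phi_n^\eta(q)[\partial_{b_1}\otimes\cdots\otimes\partial_{b_n}]=0\qquad\text{for all } b .
\]
By \eqref{expand}, $p'-p$ is a linear combination of these directions. Thus $\phi_n^\eta(p)=\phi_n^\eta(p')$ for all small $\eta$, and $\phi_n(p)=\phi_n(p')$. This contradicts Step 1 and proves the claim.

\medskip
\textbf{Step 3.} By downward induction on $j$ we construct nonempty open sets $O_j$, contained in the projections of $O_{m-1}$, and nonempty open intervals $I_l$, with this property: every point $(y_1,\dots,y_j)$ of $O_j$ can be completed to a positive array on which the $\psi_l$ with $l>j$ and $S_l$ even take any prescribed values in the $I_l$. Step 1 is the case $j=m-1$.

Given $O_j$, choose a nonempty open product $O\times B\subseteq O_j$ with $B$ a ball. If $S_j$ is odd, put $O_{j-1}=O$. If $S_j$ is even, Step 2 provides a point of $O$ and two points of $B$ which give different values of $\psi_j$. By continuity, there are a neighborhood $O_{j-1}\subseteq O$ of the first point and an open interval $I_j$ such that, above each point of $O_{j-1}$, the function $\psi_j$ takes every value in $I_j$ as $y_j$ runs along the segment between the other two. The later coordinates can then be chosen by the induction hypothesis, and they do not affect $\psi_j$.

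When $j=0$ is reached, every point of the open box $\prod_{S_l\text{ even}}I_l$ has been shown to be attained.
\end{proof}

\begin{corollary}\label{minimal}
Let $\kappa$ be a measure of concordance that is not pairwise. Consider the numbers $\kappa(\eps C^T)$, where $T\subseteq\nbar$, $|T|\geq2$, and $\eps\in\{-1,1\}^T$, as functions of $C\in\Cop(n)$.
\begin{enumerate}[\upshape (1)]
\item The $2^{n-1}-1$ numbers $\kappa(C^T)$, $T\in\mathcal E_n$, determine all of them. No selection of fewer of the numbers does so, by a formula of any kind.
\item Every polynomial identity among these numbers that holds for all $C$ is a consequence of the reflection-reduction formula and the \'Ubeda identities.
\end{enumerate}
\end{corollary}

\begin{proof}
The known identities express every one of the numbers as a linear function of $w=(\kappa(C^T))_{T\in\mathcal E_n}$. Fewer than $2^{n-1}-1$ linear functions have a common nonzero null vector. By Theorem \ref{interior}, two attainable values of $w$ differ by a nonzero multiple of it. This proves (1).

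After the same substitution, a polynomial identity becomes a polynomial in $w$ that vanishes on an open set. It is therefore the zero polynomial, which proves (2).
\end{proof}

\subsection{The need for all dimensions}

Theorems \ref{order} and \ref{dichotomy} have conclusions in dimension four that cannot be reached from any finite part of the axioms.

\begin{example}
Fix $N\geq6$ and put $c=1/\binom{N-2}{2}$. Let $e_k$ be the $k$th elementary symmetric polynomial, let $y_i=2u_i-1$, and for $2\leq n\leq N$ define
\[
G_n^\pm(C)=\int\bigl(e_2(y)\pm c\,e_4(y)\bigr)\,dC,\qquad
\kappa_n^\pm=\frac{G_n^\pm}{G_n^\pm(M)} .
\]
The denominator is $\frac13\binom n2\pm\frac c5\binom n4>0$. The functions $G_n^\pm$ satisfy \eqref{average}, and A1 and A3--A7 hold as far as dimension $N$. The mixed derivative of the integrand in $y_1,y_2$ is $1\pm c\,e_2(y_3,\dots,y_n)\geq0$, and likewise for the other pairs. So both sequences are nondecreasing for the supermodular order.

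Let $E$ be the $4$-copula with density $1+y_1y_2y_3y_4$. It has the same proper marginals as $\Pi$, it satisfies $\Pi\co E$, and $G_4^\pm(E)=\pm c/81$. Thus $\kappa^-_4$ violates A2, and Theorem \ref{order} fails for the truncated axioms.

The sequence $\kappa^+$ does satisfy A2 up to dimension $N$. Indeed, its integrand equals
\[
\Bigl(1-c\tbinom{n-2}{2}\Bigr)e_2(y)
+c\sum_{|T|=4}\Bigl(\tfrac12\prod_{i\in T}(1+y_i)+\tfrac12\prod_{i\in T}(1-y_i)-1\Bigr),
\]
and the integral of each term is nondecreasing for the concordance order. The four-dimensional marginals determine $\kappa_6^+$, yet $\kappa_4^+$ distinguishes $E$ from $\Pi$. So Theorem \ref{dichotomy} also fails for the truncated axioms.
\end{example}

\subsection{Questions}

\begin{enumerate}
\item Corollary \ref{minimal} does not cover pairwise measures. For an average over pairs, $\binom n2$ values determine all the others. Which minimal numbers occur for other pairwise measures?

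\item Theorem \ref{exact} asks for agreement under every common contamination. Without this requirement, which pairs $A,B$ satisfy $\kappa_n(A)\leq\kappa_n(B)$ for all measures of concordance?

\item In the last example, the violation of A2 in dimension four is of order $N^{-2}$. How large can it be for a sequence that is admissible up to dimension $N$?
\end{enumerate}

\end{document}
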